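# The Unseen is Band-Limited: A Sharp Threshold in Samples and Memory for Continuous Symmetric Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what $k$ samples, read once with $m$ bits of memory, reveal about the shape of an unknown discrete distribution. Place mass $p_i$ at the point $\sqrt{p_i}$ for each element $i$. Up to arbitrarily small perturbations of the distribution, the samples reveal the frequencies of this measure below
$$2\sqrt{k\log\min(k,m)}$$
and nothing else. This holds for every domain size and every $m$ superpolylogarithmic in $k$, including unlimited memory.

Consequently, one canonical estimator matches every competing estimator, up to an additive $o(1)$, using only $1+\epsilon$ times as many samples. This applies to every symmetric property that is uniformly continuous in statistical distance. On domains of size $O(k\log\min(k,m))$ it also applies to every property that is uniformly continuous in relative earthmover distance, such as entropy. For all these properties, $k$ samples with $k^{\alpha}$ bits of memory are asymptotically worth as much as $\alpha k$ samples with unlimited memory, for each fixed $\alpha\in(0,1]$.

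> *Heard melodies are sweet, but those unheard*
> *Are sweeter.*
>
> –John Keats, from "Ode on a Grecian Urn".

## 1 Introduction

Where exactly does the information in a sample run out? Valiant and Valiant [19] showed that it reaches further than one would expect. From $k$ samples, their linear program reconstructs the histogram of a distribution down to probabilities of order $1/(k\log k)$, although almost no element that rare is ever seen. The reconstruction is *canonical*: it is computed once, and any sufficiently continuous symmetric property can then be read from it. For entropy and support size this is optimal up to a constant factor [20].

These results identify the scale at which information is lost, but they do not say which information is lost. Some features of the histogram at that scale can be recovered and others cannot. For a general property, an estimator designed for it might exploit features that a canonical reconstruction misses. Likewise, a shortage of memory might hurt some properties much more than others.

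We show that neither happens. The recoverable features form a band of frequencies in the square roots of the probabilities, and the edge of the band is
$$\Omega(k,m)=2\sqrt{k\log\min(k,m)}.$$
One system of linear constraints determines everything inside the band. Conversely, any two distributions that agree in a slightly wider band can be perturbed slightly so that no algorithm tells them apart.

The converse concerns an arbitrary pair of distributions, so it gives lower bounds for all continuous symmetric properties at once. These include properties that are not sums over the domain, such as the distance to an arbitrary label-invariant class, for which there is no single function to approximate by polynomials. Since $k$ and $m$ enter only through $\Omega(k,m)$, all these properties trade samples for memory at the same exact rate.

Our results are asymptotic and concern additive error up to $o(1)$. When memory is bounded, the algorithm makes one pass. We make no claim about running time.

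### 1.1 Historical Background

Inference about unobserved elements goes back to Fisher, Corbet and Williams [10] and to Good [11]. P. Valiant [22] showed that a single tester is optimal for all continuous symmetric properties on a domain of size $n$, up to a factor $n^{o(1)}$ in the number of samples. The order $n/\log n$ for entropy and support size was established in [19, 20], and the dependence on the accuracy was settled in [21, 15, 23, 24]. For support size, the bounds of Wu and Yang [24] are asymptotically within a factor of six. Local moment matching [13] and profile maximum likelihood [2, 14] give further canonical estimators, optimal up to constant factors for many properties.

For bounded memory, Acharya et al. [1] and Aliakbarpour et al. [4] estimate entropy to constant accuracy from $O(n)$ samples with a constant number of words. A recent preprint [16] gives the optimal order of the sample complexity of streaming entropy estimation, in which the saving is logarithmic in the memory. Our theorems give the exact rate of exchange at constant accuracy, for all continuous symmetric properties.

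Several of our ingredients have precedents.

- The linear program and its two-part analysis follow [19]. Our bumps are a limiting form of their Chebyshev bumps.
- Counting later occurrences of a few sampled items goes back to [5].
- The square root is the classical variance-stabilizing transform of Poisson counts [6].
- Describing minimax error by a modulus of continuity is due to Donoho and Liu [9]. Polyanskiy and Wu [18] combine this with complex analysis for linear functionals of the unseen. Cai and Low [8] obtain a sharp minimax constant from approximation theory in a Gaussian model.
- Our memory lower bound uses the strong data processing argument for testing correlation, and a reduction by shared randomness, as in [3, 12]. Its dyadic division of time resembles the information transfer method of [17].

### 1.2 Definitions and Examples

Logarithms are natural. We write $\mathcal D_n$ for the distributions on $[n]$, and $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$. A property $\Phi:\mathcal D_n\to\mathbb R$ is *symmetric* if relabeling the domain does not change it.

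**Definition 1.** The *mass measure* of $p$ is $\mu_p=\sum_i p_i\,\delta_{\sqrt{p_i}}$. The *relative earthmover distance* is
$$R(p,q)=\sup\Big\{\int f\,d(\mu_p-\mu_q)\ :\ |tf'(t)|\le2\text{ for all }t>0\Big\}.$$

This is the Kantorovich dual of the definition in [19], where moving a unit of mass from probability $x$ to probability $y$ costs $|\log(x/y)|$. Our central definition restricts the frequencies of the test functions.

**Definition 2.** Let $\mathcal B_\Omega$ be the set of even entire functions $f$ of exponential type at most $\Omega$ that are real and satisfy $|tf'(t)|\le2$ on $\mathbb R$. The *band-limited earthmover distance* is
$$R_\Omega(p,q)=\sup_{f\in\mathcal B_\Omega}\int f\,d(\mu_p-\mu_q).$$

By the Paley–Wiener theorem, the type condition says that the *spectrum* of $f$, meaning the support of its Fourier transform, lies in $[-\Omega,\Omega]$. We use the convention $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$.

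**Fact 3.** $R_\Omega$ is a pseudometric, and $R_\Omega\le R$. For $c\ge1$,
$$R_\Omega\le R_{c\Omega}\le R_\Omega+4\log c.$$

For the last inequality, note that if $f\in\mathcal B_{c\Omega}$, then $f(t/c)$ lies in $\mathcal B_\Omega$ and differs from $f$ by at most $2\log c$.

**Definition 4.** A *$(k,m)$-algorithm* reads $k$ independent samples in order and keeps at most $m$ bits between samples. Its update and output rules are arbitrary. They may depend on the step number and on a random seed, which is not charged to the memory. We allow $m=\infty$. Throughout,
$$\ell=\log k,\qquad L=\log\min(k,m),\qquad \Omega(k,m)=2\sqrt{kL}.$$

All parameters, distributions and properties depend on an implicit index that tends to infinity. The pair $(k,m)$ is *admissible* if $k\to\infty$ and $L/\log\log k\to\infty$.

**Definition 5.** A symmetric property is *continuous* in a given distance if for every $\beta>0$ there is a $\gamma>0$, independent of the index, such that $|\Phi(p)-\Phi(q)|\le\beta$ whenever $p$ and $q$ are within distance $\gamma$.

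Entropy is continuous in $R$. The statistical distance to any label-invariant class, the total mass of the $\lfloor n/2\rfloor$ heaviest elements, and the Gini coefficient are continuous in statistical distance.

**Example 6.** Let $A(s)=\sin^4(\pi s/8)/s^2$. Its transform is
$$\hat A(\omega)=\tfrac\pi2\big(\tfrac\pi4-|\omega|\big)_+-\tfrac\pi8\big(\tfrac\pi2-|\omega|\big)_+ .$$
Let $p$ put total mass proportional to $A(j)$ on elements of probability $j^2/n$, for each odd $j\ge1$. Let $q$ do the same for even $j\ge2$. Rounding down the numbers of elements and renormalizing gives members of $\mathcal D_n$, at relative earthmover cost $O(n^{-1/4}\log n)$. The distance $R(p,q)$ is bounded away from zero.

Suppose $\Omega\le\pi\sqrt n/2$ and $f\in\mathcal B_\Omega$. Then $A(s)f(s/\sqrt n)$ is integrable with spectrum in $[-\pi,\pi]$, and Poisson summation gives $\sum_{j\in\mathbb Z}(-1)^jA(j)f(j/\sqrt n)=0$. Hence $R_\Omega(p,q)\to0$.

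If instead $\Omega\ge(1+\epsilon)\pi\sqrt n/2$, then $R_\Omega(p,q)$ is bounded away from zero. To see this, test against $\cos(\omega\sqrt n\,t)$ times a wide band-limited window, with $\omega$ slightly above $\pi/2$, and use $\hat A(\omega-\pi)\neq0$.

## 2 Results and Outline

Our first theorem says that the whole band can be recovered.

**Theorem 1.** *Let $(k,m)$ be admissible and let $n$ be arbitrary. There is a $(k,m)$-algorithm whose output describes a set $S\subseteq\mathcal D_n$ with two properties. The set $S$ contains the true distribution with probability $1-o(1)$, uniformly over $\mathcal D_n$. Moreover, all $q,q'\in S$ satisfy*
$$R_{\Omega(k,m)}(q,q')\le\delta_0=O\!\left(\frac{\log\log k}{\log\min(k,m)}\right).$$

The second says that nothing else can be recovered robustly.

**Theorem 2.** *Let $(k,m)$ be admissible, let $n$ be arbitrary, and fix $\epsilon,\gamma,c>0$. Suppose that $p,q\in\mathcal D_n$ satisfy*
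$$R_{(1+\epsilon)\Omega(k,m)}(p,q)\to0 .$$
*Let $\mathcal P$ and $\mathcal Q$ consist of the members of $\mathcal D_n$ within statistical distance $\gamma$ of a relabeling of $p$ and of $q$, respectively. Then, for all large indices, no $(k,m)$-algorithm accepts each member of $\mathcal P$ and rejects each member of $\mathcal Q$ with probability at least $\frac12+c$.*

*If $n=O(kL)$, the same holds when $\mathcal P$ and $\mathcal Q$ are the balls in $\mathcal D_n$ of relative earthmover radius $\gamma$ about $p$ and $q$.*

In the other direction, if $R_{\Omega(k,m)}(p,q)$ stays bounded away from zero, then Theorem 1 and Fact 3 let us distinguish sufficiently small relative earthmover balls about $p$ and $q$. For the pair in Example 6, the transition occurs at $k\log\min(k,m)=\pi^2n/16$.

To estimate a property $\Phi$, the *canonical estimator* returns the midpoint of $\inf_S\Phi$ and $\sup_S\Phi$. The property need not be named until the samples have been read. Define
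$$\mathrm{osc}(\Omega,\delta)=\sup\{|\Phi(p)-\Phi(q)|:\ p,q\in\mathcal D_n,\ R_\Omega(p,q)\le\delta\}.$$

**Corollary 7.** *Let $(k,m)$ be admissible. Let $\Phi$ be a symmetric property that is continuous in statistical distance, or that is continuous in $R$ with $n=O(kL)$.*

1. *With probability $1-o(1)$, the canonical estimator has error at most $\frac12\,\mathrm{osc}(\Omega(k,m),\delta_0)$.*
2. *Fix $\epsilon,c>0$ and let $\delta\to0$. If a $(k,m)$-algorithm has error at most $a$ with probability at least $\frac12+c$ on every member of $\mathcal D_n$, then*
$$a\ge\tfrac12\,\mathrm{osc}\big((1+\epsilon)\Omega(k,m),\delta\big)-o(1).$$

The first part does not use continuity. Applying it to $(k',m')$, and the second part to $(k,m)$, gives our main consequence.

**Corollary 8.** *Let $\Phi$ and $(k,m)$ be as in Corollary 7, and fix $\epsilon,c>0$. Suppose that some $(k,m)$-algorithm estimates $\Phi$ to within $a$ with probability at least $\frac12+c$ on all of $\mathcal D_n$. Let $(k',m')$ be any admissible pair with*
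$$k'\log\min(k',m')\ \ge\ (1+\epsilon)\,k\log\min(k,m).$$
*Then the canonical $(k',m')$-estimator estimates $\Phi$ to within $a+o(1)$, with probability $1-o(1)$.*

Taking $m=m'=\infty$ shows that tailoring an estimator to the property cannot save a constant fraction of the samples, apart from the $o(1)$ in the error. Comparing $(k,k^\alpha)$ with $((1\pm\epsilon)\alpha k,\infty)$ gives the rate of exchange stated in the abstract, in both directions.

### 2.1 Poisson Samples and Square Roots

The following heuristic explains the constant. An element of probability $x$ appears about $N\sim\mathrm{Poi}(kx)$ times, and $\sqrt{N/k}$ resembles $\sqrt x$ plus Gaussian noise of variance $1/(4k)$. Such noise attenuates the frequency $\omega$ by the factor $e^{-\omega^2/(8k)}$. An algorithm can average over about $\min(k,m)$ elements, so it can detect signals of size $e^{-L/2}$. The two quantities balance at $\omega=2\sqrt{kL}$.

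For unseen elements, $kx$ is tiny and this Gaussian approximation is false. What survives is the identity
$$|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2. \tag{1}$$
It gives the Poisson functions the same growth off the real axis as Gaussians have. Both theorems obtain their constant from (1).

### 2.2 Outline

Section 3 defines the estimator. As in [19], its analysis has two parts: the true distribution is feasible, and any two feasible distributions are close. Section 4 proves the converse, also in two parts. We first perturb $p$ and $q$ until their expected fingerprints nearly agree, and then show that nearly equal expected fingerprints give indistinguishable streams. The four underlying propositions are proved in the appendices.

Throughout, $\Lambda=\ell^4$ and $J=\lceil\ell^6\rceil$. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 The Linear Program

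Let $r=\lfloor e^L/\ell^2\rfloor$ and $\kappa=k(1-2/\ell^2)$. For a distribution $q$, put
$$\nu_q(j)=\sum_i q_i\,\mathrm{poi}(\kappa q_i,j).$$
This is the probability that an element drawn from $q$ occurs exactly $j$ times among $\mathrm{Poi}(\kappa)$ further samples. For distributions $\nu,\nu'$ on the nonnegative integers, put
$$W(\nu,\nu')=\sum_{j=0}^{k-1}u_j\,\big|\nu[0,j]-\nu'[0,j]\big|,\qquad u_j=\log\frac{j+2}{j+1}.$$

**Algorithm: The Estimator.**

- Store the first $r$ samples, which we call *probes*.
- Count the occurrences of each probe among the next $\mathrm{Poi}(\kappa)$ samples. If too few samples remain, output the empty set.
- Let $\hat\nu$ be the empirical distribution of the $r$ counts. Output the set $S$ of all $q\in\mathcal D_n$ that satisfy
$$\sum_{j\le J}|\nu_q(j)-\hat\nu(j)|\le\frac{J^2}{\sqrt r}\qquad\text{and}\qquad W(\nu_q,\hat\nu)\le\frac1{\ell^2}. \tag{2}$$

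After slack variables are introduced, the constraints (2) are linear in the histogram of $q$. The counts describe $S$ completely.

We use the seed to hash labels into $[k^3]$. With probability at least $1-1/k$, no two observed labels collide. The memory used is then $O(r\ell)$, which is at most $m$ for large $k$.

**Proposition 9.** *The true distribution satisfies (2) with probability $1-o(1)$, uniformly in the distribution and in $n$.*

**Proposition 10.** *Let $\tau^2=4(L-42\log\ell)$. If $q$ and $q'$ both satisfy (2), then $R_{\tau\sqrt\kappa}(q,q')=O(1/\ell)$.*

*Proof of Theorem 1.* We have $\Omega(k,m)/(\tau\sqrt\kappa)=1+O(\log\ell/L)$. Now apply the two propositions and Fact 3. ∎

## 4 The Indistinguishable Pair

The *fingerprint* of a sample records how many elements occur exactly $j$ times, for each $j\ge1$. We use the following model of a stream with a prescribed expected fingerprint.

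**Definition 11.** Let $\mathcal F(j)\ge0$ for $j\ge1$, with $\sum_jj\mathcal F(j)\le2k$. An *$\mathcal F$-stream* is generated as follows.

- Independently for each $j$, create $\mathrm{Poi}(\mathcal F(j))$ elements with $j$ occurrences each. Give each occurrence an independent uniform time in $[0,1]$.
- Add an independent *background* of at most $k$ further elements, whose occurrence times have some specified law.
- Give the elements distinct, uniformly random labels in $[n]$, and list the labels of all occurrences in order of time.

We use this model only when $n/k\to\infty$. The labels then run out with probability $o(1)$, and we absorb this event into the error terms.

**Proposition 12.** *Assume the hypotheses of either part of Theorem 2, with $\epsilon\le1$. Every subsequence has a further subsequence along which either $p\in\mathcal Q$, or $n/k\to\infty$ and there are random distributions $p',q'$ and sequences $\mathcal F,\mathcal F'$ with the following properties.*

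1. *With probability $1-o(1)$, we have $p'\in\mathcal P$ and $q'\in\mathcal Q$.*
2. *The law of $k$ samples from $p'$ is within statistical distance $o(1)$ of the law of the first $k$ items of an $\mathcal F$-stream. The same holds for $q'$ and $\mathcal F'$, with the same background.*
3. *$\sum_jj\mathcal F(j)=\sum_jj\mathcal F'(j)\le2k$, and $\mathcal F(j)=\mathcal F'(j)$ for $j>J$.*
4. *For $1\le j\le J$, we have $\mathcal F(j)\ge k/J^3$ and $|\mathcal F(j)-\mathcal F'(j)|\le ke^{-(1+\epsilon)L/2}$.*

**Proposition 13.** *Suppose that $n/k\to\infty$ and that $\mathcal F,\mathcal F'$ satisfy item 3 above. Suppose also that $\mathcal F(j)\ge b>0$ and $|\mathcal F(j)-\mathcal F'(j)|\le\zeta b$ for $1\le j\le J$. Consider any one-pass algorithm whose entire state, including any step counter, has $s$ bits. Its acceptance probabilities on an $\mathcal F$-stream and an $\mathcal F'$-stream with the same background differ by at most*
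$$C\zeta J^2\ell^2\sqrt{\min(s,k)}+o(1).$$

*Proof of Theorem 2.* Since $R_\Omega$ increases with $\Omega$, we may assume $\epsilon\le1$. Suppose that successful algorithms exist along a subsequence, and apply Proposition 12. The case $p\in\mathcal Q$ is impossible, because $p\in\mathcal P$.

In the other case, run the algorithm on the first $k$ items of each stream. By items 1 and 2, its acceptance probabilities differ by at least $2c-o(1)$. With a step counter it uses $s=m+O(\ell)$ bits, so $\min(s,k)\le2e^L$. Apply Proposition 13 with $b=k/J^3$ and $\zeta=J^3e^{-(1+\epsilon)L/2}$. The difference is at most $CJ^5\ell^2e^{-\epsilon L/2}+o(1)$, which tends to zero by admissibility. This is a contradiction. ∎

*Proof of Corollary 7.* The first part follows from Theorem 1. If the second fails, then for some fixed $\beta>0$ there is a subsequence of pairs $p,q$ with
$$R_{(1+\epsilon)\Omega(k,m)}(p,q)\le\delta,\qquad \Phi(p)-\Phi(q)\ge2a+3\beta .$$
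Choose $\gamma$ for this $\beta$ as in Definition 5. Comparing the algorithm's estimate with $(\Phi(p)+\Phi(q))/2$ distinguishes $\mathcal P$ from $\mathcal Q$, contrary to Theorem 2. ∎

## 5 A Final Remark

The estimator of Section 3 is very simple. It chooses its probes at the start, never replaces them, and keeps one count for each. Our lower bound shows that no more elaborate use of a single pass widens the band by a constant factor.

The proof loses polylogarithmic factors in the memory, which is why we assume admissibility. It also uses the single pass in an essential way, to add up divergences over disjoint intervals of time. Does a second pass leave the edge of the band where it is?

## A A Feasible Point

Let $d(x,y)=|\log\frac{1+x}{1+y}|$ and $N\sim\mathrm{Poi}(\lambda)$. We have
$$\mathbb E\,(N+1)^{-2}\le2\,\mathbb E\,\frac1{(N+1)(N+2)}\le\frac2{\lambda^2}.$$
The Cauchy–Schwarz inequality therefore gives
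$$\mathbb E\,d(N,\lambda)\le\mathbb E\Big[|N-\lambda|\Big(\frac1{1+N}+\frac1{1+\lambda}\Big)\Big]\le\frac3{\sqrt\lambda}. \tag{3}$$

*Proof of Proposition 9.* By Chebyshev's inequality, the samples run out with probability $o(1)$. We may therefore take the counts $N_i\sim\mathrm{Poi}(\kappa p_i)$ to be independent of each other and of the probes.

Fix a set $B$ of integers. Given the counts, $\hat\nu(B)$ is an average of $r$ independent indicators with mean $\sum_ip_i\mathbf 1[N_i\in B]$. Hence $\mathbb E\,\hat\nu(B)=\nu_p(B)$, and
$$\operatorname{Var}\hat\nu(B)\le\frac1r+\sum_ip_i^2\operatorname{Var}\mathbf 1[N_i\in B]. \tag{4}$$

For $B=\{j\}$, the sum in (4) is at most
$$\sum_ip_i^2\,\mathrm{poi}(\kappa p_i,j)=\frac{j+1}\kappa\,\nu_p(j+1)\le\frac{j+1}r.$$
So the left side of the first constraint has expectation $O(J^{3/2}/\sqrt r)$.

For the second constraint, let $N_i'$ be an independent copy of $N_i$. By (3),
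$$\sum_ju_j\operatorname{Var}\mathbf 1[N_i\le j]\le\tfrac12\,\mathbb E\,d(N_i,N_i')\le\frac3{\sqrt{\kappa p_i}}.$$
Since $\sum_{j<k}u_j=\log(k+1)$, inequality (4) and Cauchy–Schwarz give
$$\big(\mathbb E\,W(\nu_p,\hat\nu)\big)^2\le\log(k+1)\Big(\frac{\log(k+1)}r+\frac3{\sqrt\kappa}\Big)=o(\ell^{-4}).$$
The last step uses admissibility. Markov's inequality now shows that both constraints hold with probability $1-o(1)$. ∎

## B All Solutions Agree in the Band

We use one classical fact [7, Chapter 6]. If $g$ is entire of exponential type at most $\Omega$ and $|g|\le M$ on $\mathbb R$, then $|g(z)|\le Me^{\Omega|\operatorname{Im}z|}$ on $\mathbb C$.

*Proof of Proposition 10.* Put $\Omega=\tau\sqrt\kappa$ and let $f\in\mathcal B_\Omega$. Subtracting a constant, we may assume $f(0)=0$.

The function $g(z)=zf'(z)$ satisfies $|g(z)|\le2e^{\Omega|\operatorname{Im}z|}$. By Schwarz's lemma, $|g(z)|\le2e\Omega|z|$ when $\Omega|z|\le1$. Since $f$ is even, $F(\lambda)=f(\sqrt{\lambda/\kappa})$ is entire. The formula $f(z)=\int_0^1g(sz)\,ds/s$ then gives
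$$|F(\lambda)|\le\big(6+\log_+(\tau^2|\lambda|)\big)\,e^{\tau|\operatorname{Im}\sqrt\lambda|}. \tag{5}$$
Also $|\lambda F'(\lambda)|\le1$ for $\lambda>0$, and $\int f\,d\mu_q=\sum_iq_iF(\kappa q_i)$. We split
$$F(\lambda)=F(\lambda)e^{-\lambda/\Lambda}+G(\lambda)$$
and bound the two contributions separately.

**Rare elements.** Let $\theta=1-1/\Lambda$, and let $a_j/j!$ be the Taylor coefficients of $F(\lambda)e^{\theta\lambda}$. Then $a_0=0$ and
$$F(\lambda)e^{-\lambda/\Lambda}=\sum_ja_j\,\mathrm{poi}(\lambda,j).$$
For every real $y$ we have $\tau y-2\theta y^2\le\tau^2/(8\theta)$. So (1) and (5) imply
$$|F(\lambda)e^{\theta\lambda}|\le\big(6+\log_+(\tau^2|\lambda|)\big)\,e^{\theta|\lambda|+\tau^2/(8\theta)}.$$
Apply Cauchy's estimate on the circle $|\lambda|=j/\theta$. Using $j!\le e\sqrt j\,(j/e)^j$ and $\tau^2\le4\ell$, we obtain
$$|a_j|\le Cj\ell\,\theta^je^{\tau^2/8}.$$

This part of $F$ contributes $\sum_ja_j(\nu_q(j)-\nu_{q'}(j))$ to $\int f\,d(\mu_q-\mu_{q'})$. The terms with $j>J$ total at most $CJ\ell e^{-\ell^2}\sqrt k=o(1/\ell)$. By the first constraint in (2), the remaining terms total at most
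$$CJ\ell\,e^{\tau^2/8}\cdot\frac{2J^2}{\sqrt r}\le C\ell^{20}e^{\tau^2/8-L/2}=\frac C\ell.$$

**Frequent elements.** On $[0,k]$ we have $|F|\le C\ell$, and hence $|G'(\lambda)|\le C\ell/\max(\Lambda,\lambda)$. On this interval $G$ is therefore $C\ell$-Lipschitz for $d$, and $(C\ell/\Lambda)$-Lipschitz for the usual distance. For $\lambda\le\kappa$ and $N\sim\mathrm{Poi}(\lambda)$, inequality (3) gives
$$\big|\mathbb E\,G(\min(N,k))-G(\lambda)\big|\le C\ell\min\Big(\frac{\sqrt\lambda}\Lambda,\frac1{\sqrt\lambda}\Big)\le\frac{C\ell}{\sqrt\Lambda}=\frac C\ell.$$
Up to $O(1/\ell)$, the contribution of $G$ is thus
$$\sum_jG(\min(j,k))\,\big(\nu_q(j)-\nu_{q'}(j)\big).$$
Summation by parts bounds this by $C\ell\,W(\nu_q,\nu_{q'})$, which is $O(1/\ell)$ by the second constraint in (2). ∎

## C Constructing the Pair

This appendix proves Proposition 12. We now put
$$\Omega=(1+\epsilon)\Omega(k,m),\qquad k_+=k(1+1/\ell),\qquad\tau=\Omega/\sqrt{k_+}.$$
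A probability $x$ has two other coordinates,
$$t=\Omega\sqrt x\qquad\text{and}\qquad\lambda=k_+x=t^2/\tau^2.$$
All mass measures are written in the coordinate $t$, in which the band is $[-1,1]$. Let $\mu$ and $\mu'$ be the mass measures of $p$ and $q$, let $\sigma=\mu-\mu'$, and let $\delta=R_\Omega(p,q)=o(1)$.

### C.1 Measuring Perturbations

Let $\mathcal L$ be the set of locally Lipschitz functions on $(0,\infty)$ with $|tf'(t)|\le1$ almost everywhere and $|f|\le1$ on $(0,1]$. Such functions satisfy $|f(t)|\le1+\log_+t$. For a signed measure $\nu$, define
$$\|\nu\|=\sup_{f\in\mathcal L}\Big|\int f\,d\nu\Big|.$$

**Lemma 14.** *In either part of Theorem 2, there is a constant $\gamma'>0$ such that every $p'\in\mathcal D_n$ with $\|\mu_p-\mu_{p'}\|\le\gamma'$ lies in $\mathcal P$. The same holds for $q$ and $\mathcal Q$.*

*Proof.* The $\ell_1$ distance between the sorted versions of $p$ and $p'$ is
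$$\int_0^\infty\big|\#\{i:p_i>x\}-\#\{i:p_i'>x\}\big|\,dx=\sum_i\phi(p_i)-\sum_i\phi(p_i'),$$
where $\phi$ is a 1-Lipschitz function with $\phi(0)=0$. As a function of $t$, the ratio $\phi(x)/(4x)$ lies in $\mathcal L$. So this distance is at most $4\|\mu_p-\mu_{p'}\|$.

For relative earthmover distance, let $|tf'(t)|\le2$ and $f(1)=0$, and fix $t_0\le1/e$. Then $f(\max(t,t_0))/(2\log(1/t_0))$ lies in $\mathcal L$. Put $x_0=t_0^2/\Omega^2$. Replacing $f(t)$ by $f(\max(t,t_0))$ changes the contribution of an element of probability $x$ by at most $x\log_+(x_0/x)\le x_0/e$. Hence
$$R(p,p')\le2\log(1/t_0)\,\|\mu_p-\mu_{p'}\|+nt_0^2/\Omega^2 .$$
When $n=O(\Omega^2)$, we choose first $t_0$ and then $\gamma'$. ∎

**Lemma 15.** *Let $T\ge1$, and let $F$ be a Lipschitz function on $[0,\infty)$ with $|F'(t)|\le1/\max(T,t)$. Then $|\int F\,d\sigma|\le C(\delta+1/T)$.*

*Proof.* Extend $F$ evenly. Fix a real even Schwartz function $K_0$ with integral 1 and spectrum in $[-1,1]$. Then $F*K_0$ is even and entire of type at most 1, and $|F*K_0-F|\le C/T$. Since $|t|/\max(1,|t-u|)\le1+|u|$, we also have $|t(F*K_0)'(t)|\le C$. Thus $F*K_0$ is a bounded multiple of a member of $\mathcal B_1$. ∎

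Fix an even Schwartz function $w_0$ with spectrum in $[-1,1]$ and $0\le w_0\le1=w_0(0)$. For example, one may square the transform of a smooth even probability density supported in $[-\frac12,\frac12]$. For a small constant $\eta>0$, put
$$w(t)=w_0(\eta t),\qquad D(t)=e^{-\lambda/\Lambda},\qquad v=wD.$$
The window $v$ selects the unseen part of a distribution.

For large $k$ we can write $v(t)=V(\eta t)$, where $V(s)=w_0(s)e^{-as^2}$ for some $a\in[0,1]$. Uniformly in $a$, we have $0\le1-V(s)\le Cs^2$ and $|V'(s)|\le C\min(s,s^{-2})$. It follows that, for $f\in\mathcal L$,
$$\big|(f\cdot(1-v))'(t)\big|\le\frac{C\log(1/\eta)}{\max(1/\eta,\,t)}.$$
Lemma 15 gives the first of the following bounds. The second follows from the decay of $w_0$:
$$\|(1-v)\sigma\|\le C(\delta+\eta)\log(1/\eta),\qquad\|v\mu\|+\|v\mu'\|\le C\log(1/\eta). \tag{6}$$

Suppose first that $(\mu+\mu')[0,T]\to0$ for every fixed $T$. Then $\|v\sigma\|\to0$ for each fixed $\eta$, and (6) shows that $\|\sigma\|\to0$. By Lemma 14, eventually $p\in\mathcal Q$.

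Otherwise, along a subsequence, $(\mu+\mu')[0,T]$ is bounded away from zero for some $T$. Take $T'\ge T$ large, and apply Lemma 15 to the function that equals 1 on $[0,T']$ and falls linearly in $\log t$ to 0 at $eT'$. This shows that *both* measures have mass bounded away from zero on $[0,eT']$. After renaming, there are constants $T\ge1$ and $c_0>0$ with
$$\mu[0,T]\ge c_0,\qquad\mu'[0,T]\ge c_0. \tag{7}$$
In particular $n\ge c_0\Omega^2/T^2$, so $n/k\to\infty$. From now on, $\eta$ is sufficiently small in terms of $\epsilon,\gamma',T$ and $c_0$. In particular, $v\ge\frac12$ on $[0,T]$.

### C.2 The Bumps

The measure $w\sigma$ is small at low frequencies. We add a small correction that makes it vanish there exactly.

Let $K$ be a real even Schwartz function with $\hat K=1$ on $|\omega|\le1-2\eta$ and $\hat K=0$ on $|\omega|\ge1-\eta$. For $j\ge0$, define centers and bumps by
$$t_j=\pi(j+\tfrac12),\qquad b_j(t)=\pi\big(K(t-t_j)+K(t+t_j)\big).$$
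Apply Poisson summation to $s\mapsto K(t-s)e^{i\omega s}$ on the lattice $\pi(\mathbb Z+\frac12)$. When $|\omega|\le1-2\eta$, only the zero frequency survives, and we get
$$\sum_{j\ge0}b_j(t)\cos(\omega t_j)=\cos(\omega t).$$

Let $\rho=\sum_j\rho_j\delta_{t_j}$, where $\rho_j=\int b_jw\,d\sigma$. Each $b_jw$ is even and has spectrum in $[-1,1]$. Because $K$ and $w$ are Schwartz functions, $\sup_t|t(b_jw)'(t)|\le C_\eta(1+t_j)^{-4}$, where $C_\eta$ depends only on $\eta$. Therefore
$$\sum_j(1+t_j)|\rho_j|\le C_\eta\delta=o(1).$$
The signed measure $\Delta=w\sigma-\rho$ has total variation at most 3, and
$$\int\cos(\omega t)\,d\Delta=0\qquad\text{for }|\omega|\le1-2\eta. \tag{8}$$

Write $\rho=\rho_+-\rho_-$ for the positive and negative parts, and define
$$\begin{aligned}\tilde\mu&=(1-\eta v)\mu+(1-\eta)D\rho_-+\varpi,\\ \tilde\mu'&=(1-v)\mu+(1-\eta)v\mu'+(1-\eta)D\rho_++\varpi.\end{aligned}$$
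The *padding* $\varpi$ has mass $1/(\ell^2J)$ at each of $\lambda=1,\dots,J$. It has one further atom, at $t=1/\eta$, whose mass is chosen to make $\tilde\mu$ a probability measure. That mass is at most $\eta$ and equals $\eta\int v\,d\mu-o(1)$, so it is positive by (7). Both measures are therefore nonnegative, and
$$\tilde\mu-\tilde\mu'=(1-\eta)D\Delta. \tag{9}$$

We also have
$$\tilde\mu'-\mu'=(1-v)\sigma-\eta v\mu'+(1-\eta)D\rho_++\varpi. \tag{10}$$
Together with (6) and the definition of $\tilde\mu$, this gives
$$\|\tilde\mu-\mu\|+\|\tilde\mu'-\mu'\|\le C\eta\log(1/\eta)+o(1)\le\gamma'/2. \tag{11}$$

### C.3 The Expected Fingerprints

Use the coordinate $u=\sqrt\lambda=t/\tau$, and put $\tau'=(1-2\eta)\tau$. By (8) and Fourier inversion, every even Schwartz function $\psi(u)$ satisfies
$$\Big|\int\psi\,d\Delta\Big|\le\int_{|\omega|>\tau'}|\hat\psi(\omega)|\,d\omega. \tag{12}$$

Call a quantity *negligible* if it is $O(k^{-A})$ for every constant $A$. Taking $\psi(u)=e^{-u^2/\Lambda}$ shows that $\int D\,d\Delta$ is negligible.

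Next take $\psi(u)=\mathrm{poi}(u^2,j)\,e^{-u^2/\Lambda}$. By (1),
$$|\psi(u+iy)|=\mathrm{poi}(u^2+y^2,j)\,e^{2y^2}e^{-(u^2-y^2)/\Lambda}\le e^{(2+1/\Lambda)y^2}e^{-u^2/\Lambda}.$$
Shifting the contour in $\hat\psi$ and optimizing over $y$ gives $|\hat\psi(\omega)|\le\sqrt{\pi\Lambda}\,e^{-\omega^2/(8+4/\Lambda)}$. By (12) and admissibility, uniformly in $j$,
$$\Big|\int\mathrm{poi}(\lambda,j)\,D\,d\Delta\Big|\le\exp\Big(-\big((1+\epsilon)^2(1-2\eta)^2-o(1)\big)\frac L2\Big). \tag{13}$$
We take $\eta$ small enough that $(1+\epsilon)^2(1-2\eta)^2>1+\epsilon$.

Call a probability *light* if $\lambda\le J$, and *heavy* otherwise. On heavy probabilities $D\le e^{-\ell^2}$. There, both $\tilde\mu$ and $\tilde\mu'$ differ negligibly from $\mu$, in total variation and in $\|\cdot\|$. Define
$$\mathcal F(j)=\int_{\rm light}\mathrm{poi}(\lambda,j)\,\frac{d\tilde\mu}x=\frac{k_+}j\int_{\rm light}\mathrm{poi}(\lambda,j-1)\,d\tilde\mu,$$
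and define $\mathcal F'$ in the same way from $\tilde\mu'$. Then $\sum_jj\mathcal F(j)\le k_+\le2k$.

For $j\le J$, the padding atom at $\lambda=j$ alone gives
$$\mathcal F(j)\ge\frac kj\cdot\frac1{\ell^2J}\cdot\frac1{e\sqrt j}\ge\frac k{J^3}.$$
By (9) and (13), $|\mathcal F(j)-\mathcal F'(j)|=o(ke^{-(1+\epsilon)L/2})$ uniformly in $j$.

Two further quantities are negligible. The first is
$$\sum_jj\big(\mathcal F(j)-\mathcal F'(j)\big)=(1-\eta)k_+\int_{\rm light}D\,d\Delta.$$
The second is
$$\sum_{j>J}j\,|\mathcal F(j)-\mathcal F'(j)|\le3k_+\sup_\lambda e^{-\lambda/\Lambda}\Pr[\mathrm{Poi}(\lambda)\ge J].$$
To bound the supremum, use the exponential factor when $\lambda\ge J/2$ and a Chernoff bound otherwise.

Now reset $\mathcal F'(j)=\mathcal F(j)$ for $j>J$, and adjust $\mathcal F'(1)$ so that the two first moments agree. The total change is negligible, so the law of an $\mathcal F'$-stream changes by $o(1)$. This proves items 3 and 4 of Proposition 12.

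### C.4 From Measures to Distributions

To build $p'$, keep the heavy elements of $p$, and add light elements whose weights $x$ form a Poisson process of intensity $d\tilde\mu/x$. Normalize the weights, and assign distinct uniformly random labels. Build $q'$ in the same way from $\tilde\mu'$, again keeping the heavy elements of $p$.

**The elements fit in $[n]$.** Let $N'=\Omega^2\int vt^{-2}\,d\mu'$. By (7), $N'\ge c_0\Omega^2/(2T^2)$. Consequently
$$|\mathrm{supp}\,q|\le2N'+\Omega^2/T^2\le(2+2/c_0)N'.$$
The expected number of elements of $q'$ is $\Omega^2\int t^{-2}\,d\tilde\mu'+o(1)$. By (10) and the bound $1-v\le C\eta^2t^2$, this is at most
$$|\mathrm{supp}\,q|-\eta N'+(C\eta^2+o(1))\Omega^2\ \le\ |\mathrm{supp}\,q|-\eta N'/2.$$
The variance is at most $|\mathrm{supp}\,q|=O(N')$, and $N'\to\infty$. Thus $q'$ has at most $n$ elements with probability $1-o(1)$. The same argument applies to $p'$, without the term involving $1-v$.

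**The distributions lie in $\mathcal P$ and $\mathcal Q$.** Divide the light range into intervals $I$ of length $1/\ell$ in $\log t$, and let $x_I$ be the largest probability in $I$. Then $\sum_Ix_I\le C\ell J/k$. The total weight created in $I$ has mean $\tilde\mu(I)$ and variance at most $x_I\tilde\mu(I)$.

A function in $\mathcal L$ varies by at most $1/\ell$ on each interval, and is $O(\ell)$ on all probabilities. So the expected $\|\cdot\|$-distance between the unnormalized light mass measure and its mean is at most
$$\frac C\ell+C\ell\sum_I\sqrt{x_I\tilde\mu(I)}\ \le\ \frac C\ell+C\ell\sqrt{\frac{\ell J}k}=o(1).$$
With probability $1-o(1)$ the total weight is $1+O(k^{-1/3})$, and normalization then costs $O(\ell k^{-1/3})$. The same estimates hold for $q'$, because the total mass of $\tilde\mu'$ is negligibly far from 1. Item 1 of Proposition 12 now follows from (11) and Lemma 14.

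**The samples form the required streams.** Let an element of weight $x$ occur at the times of a Poisson process of rate $k_+x$ on $[0,1]$. Given the weights and the length of the stream, its items are independent samples from $p'$. The length is at least $k$ with probability $1-o(1)$.

By Poisson thinning, the light elements form an $\mathcal F$-stream. The heavy elements, of which there are at most $k_+/J$, form its background. The same holds for $q'$ and $\mathcal F'$, up to the negligible adjustment made above. This proves item 2 and completes the proof of Proposition 12. ∎

## D Close Fingerprints Give Indistinguishable Streams

We prove Proposition 13. Two fingerprints with the same first moment differ by a sum of second differences. A second difference can be realized as a weak correlation between two occurrences of one element. To detect that correlation, the algorithm must carry information from the first occurrence to the second.

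### D.1 Reduction to Correlated Bits

Let $e_j=\mathcal F'(j)-\mathcal F(j)$ for $1\le j\le J$, and put $e_0=-\sum_{j\ge1}e_j$. Since $\sum_jje_j=0$,
$$\sum_{j=0}^Je_jz^j=(1-z)^2\sum_{i=0}^{J-2}c_iz^i,\qquad\text{where }c_i=\sum_{j\ge i+2}(j-i-1)e_j. \tag{14}$$
Set
$$H=\lceil2\log_2k\rceil,\qquad h=\frac b{4H},\qquad\zeta_1=4HJ^2\zeta.$$
Then $|c_i|\le\zeta_1h$ and $JHh\le k$. We may assume $\zeta_1\le\frac12$, since otherwise the claimed bound is trivial.

The *configuration* of an element is its set of occurrence times. For measures on configurations, let $*$ denote the convolution given by taking unions. Its unit $\mathbf 1$ is the point mass at the empty configuration. Let $U_I$ be the law of a single uniform time in an interval $I$, and let $U=U_{[0,1]}$. Apart from the background, an $\mathcal F$-stream is a Poisson process of configurations with intensity $\sum_j\mathcal F(j)U^{*j}$.

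The dyadic intervals of length $2^{-g}$ in $[0,1]$ form *level* $g$. For each $0\le i\le J-2$ and each dyadic interval $I$ of level less than $H$, create $\mathrm{Poi}(h|I|)$ *members* of type $(i,I)$. Each member has $i$ occurrences at uniform times in $[0,1]$, together with two bits:

- if $X=1$, it has an extra occurrence at a uniform time in the left half $I^-$;
- if $Y=1$, it has an extra occurrence at a uniform time in the right half $I^+$.

Under the *null* law, $X$ and $Y$ are independent, with $\Pr[X=1]=\frac12$ and $\Pr[Y=1]=|I|/2$. Under the *alternative* law, we add $(-1)^{X+Y}\xi$ to each of the four probabilities, where
$$\xi=\frac{c_i|I|}{2h},\qquad|\xi|\le\frac{\zeta_1|I|}2\le\frac{|I|}4.$$
This is a probability distribution with the same marginals as the null law.

Up to a null set, the squares $I^-\times I^+$ and $I^+\times I^-$, over all dyadic intervals $I$, tile $[0,1]^2$. Hence
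$$\begin{aligned}\sum_I\tfrac{|I|^2}2\,U_{I^-}*U_{I^+}&=U^{*2},\\ \sum_I\tfrac{|I|^2}2\,(\mathbf 1-U_{I^-})*(\mathbf 1-U_{I^+})&=(\mathbf 1-U)^{*2}.\end{aligned} \tag{15}$$

Under the null law, each of the four values of $(X,Y)$ contributes intensity at most $Hh\,U^{*j}$ to the configurations of size $j$, and only for $j\le J$. For $X=Y=1$ this follows from the first identity in (15). For the other values it holds because the intervals of each level are disjoint. Since $4Hh=b\le\mathcal F(j)$, we can add an independent Poisson process of further elements to obtain exactly an $\mathcal F$-stream. With probability $1-o(1)$ there are $O(k)$ elements in all, including members with empty configurations, and we give all of them distinct random labels.

Switching every member to the alternative law changes the intensity by
$$\sum_ic_i\,U^{*i}*\sum_{I\text{ of level}<H}\tfrac{|I|^2}2\,(\mathbf 1-U_{I^-})*(\mathbf 1-U_{I^+}).$$
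By (14) and (15), this equals $\sum_je_jU^{*j}$, up to a signed measure of total variation at most $4\cdot2^{-H}\sum_i|c_i|=O(1/k)$. Empty configurations do not appear in the stream. Also, the statistical distance between two Poisson processes is at most the total variation of the difference of their intensities. The switched stream is therefore within $o(1)$ of an $\mathcal F'$-stream.

### D.2 Switching One Level

We switch the $H$ levels one at a time. Fix a level, and condition on everything except the bits of its members. The conditioning includes the algorithm's seed, the numbers of members, all labels, and all actual and potential occurrence times. These data have the same law before and after the switch.

Consider an interval $I$ of this level, and condition also on the bits belonging to its earlier intervals. Let $\mathbf X=(X_a)$ and $\mathbf Y=(Y_a)$ be the bits of the members attached to $I$. Let $Z$ be the algorithm's state at the midpoint of $I$. Then $Z$ is a function of $\mathbf X$, and the state at the end of $I$ is a function of $(Z,\mathbf Y)$.

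Both $Z$ and $\mathbf Y$ have the same marginal laws under the null and the alternative, and under the null they are independent. So the Kullback–Leibler divergence of the alternative law of $(Z,\mathbf Y)$ from the null law equals the mutual information $\mathrm I(Z;\mathbf Y)$, computed under the alternative.

For one member, suppose that some observation changes $\Pr[X_a=1]$ to $\frac12+u$ without otherwise affecting $Y_a$. Then $\Pr[Y_a=1]$ changes by $4u\xi$. The resulting divergence of $Y_a$ from its marginal is at most the $\chi^2$-divergence,
$$\frac{16u^2\xi^2}{(|I|/2)(1-|I|/2)}\le16u^2\zeta_1^2|I|.$$
By Pinsker's inequality, the divergence of $X_a$ from its marginal is at least $2u^2$. Thus every Markov chain $O\to X_a\to Y_a$ satisfies
$$\mathrm I(O;Y_a)\le8\zeta_1^2|I|\;\mathrm I(O;X_a).$$

The pairs $(X_a,Y_a)$ are independent, and $Y_{<a}$ is obtained from $X_{<a}$ by independent noise. Therefore
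$$\begin{aligned}\mathrm I(Z;\mathbf Y)&=\sum_a\mathrm I(Z,Y_{<a};Y_a)\\&\le8\zeta_1^2|I|\sum_a\mathrm I(Z,Y_{<a};X_a)\\&\le8\zeta_1^2|I|\sum_a\mathrm I(Z,X_{<a};X_a)\ =\ 8\zeta_1^2|I|\;\mathrm I(Z;\mathbf X).\end{aligned}$$
The last mutual information is at most $s$. It is also at most the number of members in the level, whose expectation is at most $k$.

The lengths of the intervals in a level sum to 1. Apply the chain rule to the successive pairs $(Z,\mathbf Y)$, and then average over the conditioning. The divergence between the two laws of the output is at most $8\zeta_1^2\min(s,k)$. By Pinsker's inequality, switching one level changes the acceptance probability by at most $2\zeta_1\sqrt{\min(s,k)}$.

Summing over the $H$ levels bounds the total change by
$$8H^2J^2\zeta\sqrt{\min(s,k)}+o(1),$$
which proves Proposition 13. ∎
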